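# Sharp Generalization Error Bounds for the Logical Analysis of Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how large the error of a classifier produced by the logical analysis of data (LAD) can be. Consider polynomial threshold functions of degree $d$ on $\{0,1\}^n$ that use $P$ of the $N$ available monomials, with arbitrary real weights. We show that, under any distribution, with high probability every such function consistent with $m$ random observations has error at most $(1+o(1))P\ln N/m$ as $n\to\infty$. This removes the term of order $P\ln m/m$ from Anthony's bound, and the leading constant 1 is best possible. For $d\le n^{1/16}$, we determine the worst-case error up to absolute constants for all $P$ and all $m>P$. For any degree, if $P\le N^{1-\eta}$ with $\eta>0$ fixed, every consistent classifier attains the optimal PAC rate. We also remove the $\ln m$ term for classifiers with non-zero observed error.

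*Keywords:* Logical analysis of data, Generalization error, Polynomial threshold functions, Chow parameters, Lower bounds

## 1. Introduction

This paper concerns the accuracy, on unseen data, of the classifiers used in the logical analysis of data (LAD) [7]. Such a classifier is a weighted vote among short conjunctions. The conjunctions and weights are chosen by various heuristics, so one wants a guarantee for every classifier of this form that fits the data. Anthony [2] gave such guarantees. For $P$ real weights and $m$ observations, they contain a term of order $P\ln m/m$. For halfspaces on real inputs a term of this kind is necessary [15, 20]. We show that on Boolean inputs it can be removed, and we find what takes its place. For example, for threshold functions on $\{0,1\}^n$, at fixed confidence and with $m\ge 2n$, the worst-case error of a consistent hypothesis turns out to have order
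$$\frac nm\,\ln\min\left\{\frac mn,\;n\right\}.$$

Section 2 describes the classifiers and the learning model. Section 3 proves the bound for consistent classifiers and compares it with earlier work. Section 4 treats classifiers that misclassify some observations. Section 5 gives matching lower bounds, both for the order of magnitude and for the leading constant.

## 2. LAD classifiers

### 2.1. Patterns and polynomial threshold functions

Throughout, $n\ge2$, $1\le d\le n$ and $X=\{0,1\}^n$. For $S\subseteq[n]=\{1,\dots,n\}$, put $x_S=\prod_{i\in S}x_i$. The number of non-constant monomials of degree at most $d$ is
$$N=\sum_{i=1}^d\binom ni,\qquad\text{and}\qquad \max\{n,2^d-1\}\le N\le\min\{n^d,(en/d)^d\}.$$
For $1\le P\le N$, the class $\mathcal P_P(n,d)$ consists of the functions
$$h=\operatorname{sgn}\Big(w_0+\sum_{j=1}^Pw_jT_j\Big),\tag{1}$$
where $T_1,\dots,T_P$ are distinct monomials of this kind and the $w_j$ are real, possibly zero. Here $\operatorname{sgn}(z)$ is 1 for $z>0$ and 0 otherwise. In particular, $\mathcal P_n(n,1)$ is the class of all threshold functions.

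LAD patterns may also contain negated literals. Our upper bounds use no property of the $T_j$ except that they are $\{0,1\}$-valued. Theorems 3.1 and 4.1 therefore hold also for weighted votes of $P$ arbitrary patterns of degree at most $d$, with $N$ replaced by $\sum_{i=1}^d2^i\binom ni\le(2en/d)^d$.

### 2.2. Data and errors

A data set $D$ is a sequence of $m$ labeled points drawn independently from a distribution on $X\times\{0,1\}$. The *error* $\operatorname{er}(h)$ is the probability that $h(x)\ne y$ for a new point $(x,y)$. The *observed error* $\operatorname{er}_D(h)$ is the fraction of $D$ that $h$ misclassifies, and $h$ is an *extension* of $D$ if this is zero. In Sections 3 and 5, the labels are the values of a target function.

The letters $c,C,C_1,C_2$ denote positive absolute constants, of which $c$ and $C$ may change between occurrences.

## 3. Generalization by extensions

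Theorem 3.2 of [2] bounds the error of every extension in $\mathcal P_P(n,d)$, with probability at least $1-\delta$, by
$$\frac2m\left(dP\log_2\frac{en}d+P\log_2(2m)+2P\log_2\frac eP+\log_2\frac{8dP}\delta\right).\tag{2}$$
Hanneke [11] and Zhivotovskiy and Hanneke [20] refined bounds of this type, replacing $m$ inside the logarithm by the smaller of $m$ and the *star number* of the class. Here, however, the star number is at least $2^{\min\{P,n\}}$, because a threshold function can isolate any vertex of a cube. For threshold functions these results give order $n\min\{\ln(em/n),n\}/m$. The logarithm can also be avoided by special learning rules, such as majority votes of extensions [12] or maximum-margin halfspaces [4], but those guarantees do not apply to an arbitrary extension.

We prove the following. As in [2], $d$ and $P$ may be chosen after the data have been seen.

**Theorem 3.1.** *Let $0<\delta<1$. For any distribution on $X$ and any target function, the following holds with probability at least $1-\delta$. For all $d$ and all $P<m$, every extension $h\in\mathcal P_P(n,d)$ of $D$ satisfies*
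$$\operatorname{er}(h)<\frac1m\left(L+\sqrt{2(P+2)L}+P+2\right),$$
*where*
$$L=\ln\binom NP+\min\left\{\ln\big((P+1)!\big),\ (P+1)\ln\frac{em}{P+1}\right\}+\ln\frac{4d^2P^2}{\delta}.$$

Since $\binom NP(P+1)!\le 2PN^P$, we have, whatever the value of $m$,
$$L\le P\ln N+\ln(8d^2P^3/\delta).\tag{3}$$
For fixed $\delta$ and $n\to\infty$, the error is thus at most $(1+o(1))P\ln N/m$, and hence at most $(1+o(1))\,dP\ln(en/d)/m$. Compared with (2), the $\ln m$ term has gone and the coefficient of $dP\ln(en/d)$ has fallen from $2/\ln2$ to 1.

The proof counts only the classifications that make few mistakes. Given a finite sequence of labeled points $(x_i,y_i)$, with repetitions allowed, call $\{i:h(x_i)\ne y_i\}$ the *error set* of $h$. The next lemma adapts Chow's argument [6] that a threshold function is determined by the number and the sum of its true points. Its bound does not depend on the length of the sequence.

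**Lemma 3.2.** *Fix $T_1,\dots,T_P$. On any finite labeled sequence, the functions (1) have at most $(k+1)^{P+1}$ error sets of cardinality $k$.*

**Proof:** Put $\phi=(1,T_1,\dots,T_P)$ and $\chi(h)=\sum_i(h(x_i)-y_i)\phi(x_i)$. Write $h=\operatorname{sgn}\langle w,\phi\rangle$. By decreasing $w_0$ slightly, we may assume that $\langle w,\phi\rangle$ has no zero on $X$. If $\chi(g)=\chi(h)$, then
$$\sum_i\big(h(x_i)-g(x_i)\big)\langle w,\phi(x_i)\rangle=0.$$
Every term with $h(x_i)\neq g(x_i)$ is positive, so there is no such term. Hence $\chi(h)$ determines the error set of $h$.

Suppose $h$ has $a$ false positives and $k-a$ false negatives. The first coordinate of $\chi(h)$ is $2a-k$, and each of the others is an integer in $[a-k,a]$. This leaves at most $(k+1)^P$ vectors for each of the $k+1$ values of $a$. □

We combine this with a second sample on which the hypothesis is required to be wrong at every point, a device used by Høgsgaard [14]. Applying it for every size of the second sample bounds a moment generating function.

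**Proof of Theorem 3.1:** Fix $d$ and $P<m$. Let $W_k$ be the largest number of error sets of cardinality $k$ that $\mathcal P_P(n,d)$ can have on $m+k$ labeled points. We claim that
$$W_k\le A\binom{k+P+1}{P+1},\qquad A=\binom NP\min\left\{(P+1)!,\ \Big(\frac{em}{P+1}\Big)^{P+1}\right\}.\tag{4}$$
There are $\binom NP$ choices of monomials. For each, Lemma 3.2 gives at most
$$(k+1)^{P+1}\le(P+1)!\binom{k+P+1}{P+1}$$
such sets. The functions (1) with fixed monomials also have VC-dimension at most $P+1$, so Sauer's lemma (see [3]) gives at most
$$\Big(\frac{e(m+k)}{P+1}\Big)^{P+1}\le\Big(\frac{em}{P+1}\Big)^{P+1}\Big(\frac{k+P+1}{P+1}\Big)^{P+1}\le\Big(\frac{em}{P+1}\Big)^{P+1}\binom{k+P+1}{P+1},$$
where we used $m\ge P+1$. This proves (4).

Let $Z$ be the largest error of an extension of $D$ in $\mathcal P_P(n,d)$, with $Z=0$ if there is none. Draw $k\geq1$ further labeled points. Given $D$, an extension with error $Z$ misclassifies all of them with probability $Z^k$. When it does, $\{m+1,\dots,m+k\}$ is an error set of the combined sequence. By exchangeability, all $k$-subsets of $[m+k]$ have the same probability of being an error set, and these probabilities sum to at most $W_k$. Therefore
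$$\mathbb E Z^k\le W_k\Big/\binom{m+k}k\le\frac{k!\,W_k}{m^k}.$$
Put $s=P+2$. Since $A\ge1$, it follows that for $0<\lambda<1$,
$$\mathbb Ee^{\lambda mZ}\le A\sum_{k\ge0}\binom{k+P+1}{P+1}\lambda^k=\frac A{(1-\lambda)^{s}}\le A\exp\Big(s\lambda+\frac{s\lambda^2}{2(1-\lambda)}\Big).$$
Take $u=\sqrt{2L/s}$ and $\lambda=u/(1+u)$. Then
$$\lambda\big(L+\sqrt{2sL}\big)-\frac{s\lambda^2}{2(1-\lambda)}=\frac{su^2}2=L.$$
By Markov's inequality,
$$\Pr\big(mZ\ge L+\sqrt{2sL}+s\big)\le Ae^{-L}=\frac{\delta}{4d^2P^2}.$$
The sum of these probabilities over all $d$ and $P$ is less than $\delta$. □

## 4. Hypotheses with non-zero observed error

We now allow an arbitrary distribution on $X\times\{0,1\}$. Theorems 4.2 and 4.5 of [2] cover this setting, and both contain a term $P\ln(2m)$. The general bounds derived from [16] also carry logarithmic factors, involving $m$ and $1/\operatorname{er}_D(h)$. Kontorovich and Larsen [15] show that these factors are necessary for halfspaces on real inputs. For LAD classifiers there is a bound with neither.

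**Theorem 4.1.** *Let $0<\delta<1$. With probability at least $1-\delta$, for all $d$ and $P$, every $h\in\mathcal P_P(n,d)$ satisfies*
$$\operatorname{er}(h)\le\operatorname{er}_D(h)+C\sqrt{\frac{\operatorname{er}_D(h)\,\Lambda}m}+\frac{C\Lambda}m,\qquad\text{where }\Lambda=P\ln N+\ln\frac1\delta.$$

We first turn Lemma 3.2 into a packing bound, by the random extraction method of Dudley [8]. (See [9] for related results on shallow packings.)

**Lemma 4.2.** *Fix $T_1,\dots,T_P$ and a labeled sequence, and let $k>0$ and $0<\theta\le1$. Suppose the functions (1) have $M$ error sets of size at most $k$ whose pairwise symmetric differences have size greater than $\theta k$. Then $\ln M\le CP\ln(2P/\theta)$.*

**Proof:** Assume $M\ge2$, and put $u=\ln M$ and $s=P+2$. Keep each index independently with probability $p=\min\{1,3u/(\theta k)\}$. The probability that some two of the sets have the same trace on the kept indices is at most $\binom M2e^{-3u}\le1/4$. Each trace has size greater than $4pk$ with probability at most $1/4$. So, with probability at least $1/2$, at most half of the traces are that large.

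Some subsequence therefore has at least $M/2$ distinct error sets of size at most $12u/\theta$. By Lemma 3.2,
$$M/2\le(12u/\theta+1)^{s}\le(14u/\theta)^s.$$
Taking logarithms and using $s\ln u\le u/2+s\ln(2s)$, we obtain $u\le2\ln2+2s\ln(28s/\theta)$. □

**Proof of Theorem 4.1:** We use Dudley's inequality in the following form [19, Theorem 8.1.6]. Let $(Y_F)$ be a process on a finite metric space with metric $\rho$ and covering numbers $\mathcal N(\xi)$, and suppose each $Y_F-Y_{F'}$ has sub-Gaussian norm at most $C\rho(F,F')$. Then, for any $\Gamma>0$, with probability at least $1-2e^{-\Gamma}$,
$$\max_{F,F'}|Y_F-Y_{F'}|\le C\Big(\int_0^\infty\sqrt{\ln\mathcal N(\xi)}\,d\xi+\sqrt\Gamma\,\max_{F,F'}\rho(F,F')\Big).$$

Fix $T_1,\dots,T_P$, let $H$ be the resulting class (1), and let $\Gamma\ge P\ln(2P)$. On a given sequence of $2m$ labeled points, let $\mathcal F$ consist of the empty set and the error sets of $H$ of size at most $k$. For independent uniform signs $\sigma_i$, put
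$$Y_F=\sum_{i=1}^m\sigma_i\big(1_F(i)-1_F(m+i)\big).$$
By Hoeffding's inequality, the increment condition holds with $\rho(F,F')=|F\triangle F'|^{1/2}$. We have $\mathcal N(\xi)=1$ for $\xi\ge\sqrt k$. For smaller $\xi$, Lemma 4.2 gives $\ln\mathcal N(\xi)\le CP\ln(2Pk/\xi^2)$. The integral is thus at most $C\sqrt{kP\ln(2P)}$, and so
$$\Pr\Big(\max_{F\in\mathcal F}|Y_F|>C\sqrt{k\Gamma}\Big)\le2e^{-\Gamma}.\tag{5}$$

Next fix $0<r\le1$ and put $\epsilon=C_1\sqrt{r\Gamma/m}$, with $C_1$ large. We claim that
$$\Pr\big(\exists h\in H:\ \operatorname{er}(h)\le r,\ \operatorname{er}(h)-\operatorname{er}_D(h)>\epsilon\big)\le4e^{-\Gamma}.\tag{6}$$
We may assume $\epsilon<r$, since otherwise the event is empty. Given $D$ and such an $h$, draw an independent data set $D'$ of size $m$. By Chebyshev's inequality, $|\operatorname{er}_{D'}(h)-\operatorname{er}(h)|\le\epsilon/2$ with probability at least $1-4/(C_1^2\Gamma)\ge1/2$. In that case $h$ makes at most $3rm$ mistakes on $D$ and $D'$ together, and $\operatorname{er}_{D'}(h)-\operatorname{er}_D(h)>\epsilon/2$.

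The probability that some $h\in H$ has these last two properties is unchanged if, independently for each $i$, we swap the $i$th points of $D$ and $D'$ with probability $1/2$. By (5) with $k=3rm$, it is at most $2e^{-\Gamma}$. This proves (6).

A union bound over all dyadic $r\ge 1/m$ would introduce a term $\ln\ln m$, as it must for real inputs [15]. Here few values of $r$ are needed. The values of $(T_1(x),\dots,T_P(x),y)$ divide $X\times\{0,1\}$ into at most $2^{P+1}$ cells, and each $h\in H$ errs on a union of cells. A non-zero error therefore lies in $[\beta,2^{P+1}\beta]$, where $\beta$ is the probability of some cell. So the non-zero errors of $H$ lie in at most $(P+2)2^{P+1}$ dyadic intervals $(r/2,r]$, and these intervals do not depend on $D$.

Apply (6) to each of these intervals and each choice of monomials, with $\Gamma=C_2\Lambda$. Since $d,P\le N$ and $N\ge 2$, a large enough $C_2$ gives $\Gamma\ge P\ln(2P)$ and
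$$4e^{-\Gamma}(P+2)2^{P+1}\binom NP\le\frac\delta{4d^2P^2}.$$
Summing over $d$ and $P$, we find that with probability at least $1-\delta$ every $h$ satisfies
$$\operatorname{er}(h)\le\operatorname{er}_D(h)+\alpha\sqrt{\operatorname{er}(h)},\qquad\alpha=C_1\sqrt{2C_2\Lambda/m}.$$
This implies $\sqrt{\operatorname{er}(h)}\le\sqrt{\operatorname{er}_D(h)}+\alpha$. Substituting that on the right gives the theorem. □

## 5. Matching lower bounds

Let $\mathcal E=\mathcal E(n,d,P,m,\delta)$ be the infimum of those $\epsilon$ with the following property: for every distribution on $X$ and every target in $\mathcal P_P(n,d)$, with probability at least $1-\delta$, all extensions in $\mathcal P_P(n,d)$ have error at most $\epsilon$. Let $\mathcal E^*$ be the infimum of the errors that can be guaranteed, in the same sense, by some learning algorithm whose output may be any function. Clearly $\mathcal E^*\le\mathcal E$.

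**Theorem 5.1.** *Let $m>P$ and $0<\delta\le1/100$, and put*
$$R=\min\left\{1,\ \frac1m\Big(P\ln\frac{eN}P+P\ln\min\Big\{P,\frac mP\Big\}+\ln\frac1\delta\Big)\right\}.$$
*Then $\mathcal E\le CR$. Moreover:*

*(a) if $P\le N^{1-\eta}$, where $0<\eta\le1$, then $\mathcal E^*\ge c\eta R$;*

*(b) if $d\le n^{1/16}$, then $\mathcal E\ge cR$ for every $P$.*

**Theorem 5.2.** *Fix $0<\delta<1$. As $n\to\infty$, uniformly over $dP\le n$ and $m\ge n2^n$,*
$$\mathcal E=(1+o(1))\frac{P\ln N}m.$$

By Theorem 5.1(a), when $P\le N^{1-\eta}$, every method of choosing an extension in the class is optimal to within a factor $O(1/\eta)$. Theorem 5.2 shows that the leading constant in Theorem 3.1 cannot be lowered. It includes the class of all threshold functions, for which the value is $(1+o(1))\,n\ln n/m$.

We do not determine $\mathcal E$ when both $d>n^{1/16}$ and $P=N^{1-o(1)}$. Some restriction on $d$ is necessary in (b). For $d=n$ and $P=N$, the class consists of all $2^{2^n}$ Boolean functions, so a union bound gives $\mathcal E\le(2^n+\ln(1/\delta))/m$. But $R\ge cn2^n/m$ once $m\ge4^n$.

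### 5.1. The cost of choosing the terms

We shall use the following observation to combine polynomials.

**Lemma 5.3.** *Let $B_1,\dots,B_q\subseteq X$. Suppose that $f_i$ has no zero on $B_i$ and vanishes on $B_j$ for all $j<i$. Then some linear combination $\sum\lambda_if_i$ is, for every $i$, non-zero and of the same sign as $f_i$ at each point of $B_i$.*

**Proof:** Choose $\lambda_1,\lambda_2,\dots>0$ in turn, so that $|\lambda_if_i|>|\sum_{j<i}\lambda_jf_j|$ on $B_i$. The later terms vanish on $B_i$. □

The next lemma is of a familiar kind. Its proof adapts Littlestone's construction for monotone DNF [18] so as to cover all values of the parameters.

**Lemma 5.4.** *The VC-dimension of $\mathcal P_P(n,d)$ is at least $\max\{P+1,\ cP\ln(eN/P)\}$.*

**Proof:** The bound $P+1$ holds because monomials are linearly independent on $X$. We may therefore assume that $N/P$ exceeds any given constant. Replacing $d$ by $\min\{d,\lfloor n/2\rfloor\}$ divides $N$ by at most 3. So assume that $d\le n/2$ and $\gamma=N/P\ge46$.

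Put $b=\lfloor n/d\rfloor\ge2$. For $1\le k\le\lceil d/2\rceil$, set aside $k$ groups of $b$ variables. An *address* is a set of at most $d-k$ of the other variables. Let $Q_k$ be the number of addresses. For $\lceil d/2\rceil\le i\le d$,
$$\frac{\binom ni}{\binom{n-kb}{i-k}}=\frac{\binom nk}{\binom ik}\prod_{j=n-kb+1}^{n-k}\Big(1+\frac{i-k}{j-i+k}\Big)\le\Big(\frac{en}i\Big)^k\Big(1+\frac1{b-1}\Big)^{k(b-1)}\le(23b)^k.$$
Here we used $j-i+k>(b-1)(d-k)$ and $n/i\le3b$. These values of $i$ contribute at least half of $N$, so
$$N\le2(23b)^kQ_k.\tag{7}$$
Note also that the coordinate functions on $\{0,1\}^u$ shatter some set of $\lfloor\log_2u\rfloor$ points.

Suppose first that $\gamma\ge23b$. Take the largest $k\le\lceil d/2\rceil$ with $(23b)^k\le\gamma$. Then $Q_k\ge P/2$ by (7). Also $\gamma\le(23b)^{2k}$, either by maximality of $k$, or because $2k\ge d$ and $\gamma\le(en/d)^d$.

Take $\lfloor\log_2b\rfloor$ shattered points in each group, padded with ones in the other groups. The resulting $k\lfloor\log_2b\rfloor$ points are shattered by the monomials $x_S$ having one variable from each group. Choose $\lceil P/2\rceil$ addresses, including the empty one. For each chosen address $A$, make a copy of these points in which the remaining variables form the indicator vector of $A$.

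Order the copies by non-decreasing $|A|$, and apply Lemma 5.3 to polynomials of the form $x_A(x_S-\frac12)$. This shatters the union of the copies, using at most $2\lceil P/2\rceil-1\le P$ non-constant monomials. The union has at least $\frac P2k\lfloor\log_2b\rfloor\ge cP\ln\gamma$ points.

Suppose now that $\gamma<23b$. Take $k=1$, and form $\lfloor b/u\rfloor$ disjoint subgroups of size $u=\lfloor\gamma/23\rfloor\ge2$ within the single group. By (7), the number of pairs consisting of an address and a subgroup is at least $\frac N{46b}\cdot\frac b{2u}\ge\frac P4$. Choose $\lceil P/4\rceil$ pairs, one of them with empty address. For each pair, take $\lfloor\log_2u\rfloor$ shattered points in the subgroup, with zeros in the rest of the group and the indicator of the address elsewhere.

Collect the points by address, and apply Lemma 5.3 as before to polynomials $x_A(\sum_jx_j-\frac12)$, where the sum contains one variable from each subgroup paired with $A$. This shatters at least $\frac P4\lfloor\log_2u\rfloor\ge cP\ln\gamma$ points, using at most $2\lceil P/4\rceil-1\le P$ non-constant monomials. □

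### 5.2. The cost of choosing the weights

The lower bounds for real inputs [15, 20] use many sets of points in convex position, from each of which a halfspace can pick out one point independently. We now build such sets inside the cube, spending only a bounded number of monomials per set.

**Proposition 5.5.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $d\le n^{1/16}$ and $P\ge N^{2/3}$. Then there are $q=\lceil P/200\rceil$ disjoint sets $B_1,\dots,B_q\subseteq X\setminus\{0\}$, each of size at least $N^{1/180}$, such that for any choice of at most one point from each, some $h\in\mathcal P_P(n,d)$ is 1 at the chosen points and 0 on the rest of $\{0\}\cup\bigcup_iB_i$.*

**Proof:** Put
$$g=27d^6,\qquad r=\min\big\{\lfloor n/g\rfloor,\ \lfloor(P/3)^{1/d}\rfloor\big\}.$$
Since $N\ge(n/d)^d$, for large $n$ we have $r\ge n^{5/8}/28$. Hence $r\ge\sqrt n$ and $d\le2r^{1/10}$.

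*Step 1: representing integers.* This step uses the device underlying Lindström's coin-weighing construction [17]. (Related matrices yield threshold functions with large weights [1, 13].) Identify $1,\dots,r$, through their binary expansions, with a family $\mathcal S$ of subsets of $[\kappa]$, where $r<2^\kappa\le2r$. This family is closed under taking non-empty subsets. For $S\in\mathcal S$ and $y\in\{0,1\}^{\mathcal S}$, define
$$\ell_S(y)=\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|-1}y_T.$$
For $1\le t\le2^{|S|-1}$, fix a family of $t$ subsets of $S$ of odd size. Let $y(S,t)$ have $T$th coordinate 1 exactly when $T\cap S$ belongs to that family. Then
$$\ell_S(y(S,t))=t,\qquad\ell_{S'}(y(S,t))=0\quad\text{if }S'\not\subseteq S.\tag{8}$$
The first identity is immediate. For the second, take $j\in S'\setminus S$ and set $y_\emptyset=0$. The terms for $T$ and $T\triangle\{j\}$ then cancel.

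Call $S\in\mathcal S$ *large* if $|S|>\kappa/4$. In that case $y(S,t)$ is defined for all positive integers $t\le r^{1/4}/2$. The binary entropy of $1/4$ is less than $5/6$, so at most $2r^{5/6}$ members of $\mathcal S$ are not large. For large $n$, the number of $d$-tuples of large sets is therefore at least $r^d(1-2dr^{-1/6})\ge r^d/2$.

Let $\Pi$ be the set of products of $d$ distinct primes $t$ satisfying $t^2\le r^{1/4}/2$. By Chebyshev's estimate, for large $n$ there are at least $2r^{1/9}$ such primes. So
$$|\Pi|\ge(2r^{1/9}/d)^d\ge r^{d/90}\ge n^{d/180}\ge N^{1/180}.$$

*Step 2: arranging the variables.* Let $V=[3d^2]^3$, so that $|V|=g$. Call a $d$-subset of $V$ *scattered* if no two of its members agree in any coordinate. Among $d$ independent uniform members of $V$, some two agree in a coordinate with probability at most $3\binom d2/(3d^2)\le1/2$. So the number $M$ of scattered sets is at least $g^d/(2\,d!)$.

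A *triad* is a triple of disjoint scattered sets whose union contains no other scattered set. Triads exist. For $d=1$, any three singletons will do. For $d\ge2$, list the $3d$ elements
$$(i,i,i),\quad(i,i,i+1),\quad(i,i+1,i+1)\qquad(i=1,\dots,d)$$
in cyclic order, with addition modulo $d$. Any three consecutive elements agree in some coordinate, so a scattered subset must consist of every third element. There are exactly three such subsets, and each is scattered.

Take a maximal family of triads, no two of which have a scattered set in common, and let $J$ be its size. Then $J\ge M/9$. To see this, permute the values in each of the three coordinates independently at random. This sends a fixed triad to a triad, each of whose members is a uniformly distributed scattered set. The image shares a member with the family with probability at most $9J/M$, and by maximality this probability is 1.

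Retain $J'=\min\{J,\lfloor P/(3r^d)\rfloor\}\ge1$ of these triads. We claim that
$$P/100\le J'r^d\le P/3.\tag{9}$$
The upper bound is clear. For the lower bound, note that $(r+1)^d\le er^d$. If $J'<J$, then $J'r^d\ge P/6$. If $r=\lfloor(P/3)^{1/d}\rfloor$, then $r^d\ge P/(3e)$. Otherwise $J'=J$ and $r=\lfloor n/g\rfloor$. Since $N\le2\binom nd$ for $d\le n/3$, we then have
$$J'r^d\ge\frac{(gr)^d}{18\,d!}\ge\frac{n^d}{18e\,d!}\ge\frac N{36e}\ge\frac P{100}.$$

*Step 3: the sets.* Give each $v\in V$ its own $r$ variables, written $x^v\in\{0,1\}^{\mathcal S}$. This is possible because $gr\le n$. For each retained triad $(U_0,U_1,U_2)$, fix enumerations $U_\nu=\{v(\nu,1),\dots,v(\nu,d)\}$.

We define one set $B$ for each retained triad and each $d$-tuple $(S_1,\dots,S_d)$ of large sets. It has one point for each $\tau=t_1\cdots t_d\in\Pi$, where $t_1<\dots<t_d$ are the prime factors. That point is given by
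$$x^{v(\nu,j)}=y(S_j,t_j^{\,\nu})\qquad(\nu=0,1,2;\ \ j=1,\dots,d),$$
with all other variables zero. By (9) there are at least $P/200$ such sets. With $B$ we associate the three polynomials
$$F_\nu=\prod_{j=1}^d\ell_{S_j}\big(x^{v(\nu,j)}\big)\qquad(\nu=0,1,2),$$
which are multilinear and homogeneous of degree $d$. By (8), at the point of $B$ indexed by $\tau$,
$$(F_0,F_1,F_2)=(1,\tau,\tau^2).$$

Order the sets by non-decreasing $\sum_j|S_j|$. We check that the polynomials of $B$ vanish on every earlier set $B'$. If $B'$ comes from a different triad, then $U_\nu$ is not contained in the union of that triad, so one factor of $F_\nu$ is evaluated at the zero vector. If $B'$ comes from the same triad and a different tuple $(S'_1,\dots,S'_d)$, then $S_j\not\subseteq S'_j$ for some $j$, and (8) applies.

The values of $F_0$ now show that the sets are disjoint and avoid the origin. The values of $F_1$ show that each has $|\Pi|$ points.

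To pick out the point of $B$ indexed by $\tau_0$, use
$$f=\tfrac12F_0-\big(F_2-2\tau_0F_1+\tau_0^2F_0\big),$$
which equals $\frac12-(\tau-\tau_0)^2$ on $B$. To pick out no point, use $f=-F_0$. Lemma 5.3 combines these into a single polynomial with the required signs, and this polynomial vanishes at the origin. All the polynomials from one triad together involve at most $3r^d$ monomials, so by (9) at most $P$ monomials are used. Finally, keep any $q$ of the sets. □

**Proof of Theorem 5.1:** The upper bound follows from Theorem 3.1, because $\ln\binom NP$ and $\ln d$ are at most $P\ln(eN/P)$, and
$$\ln((P+1)!)\le P\ln(2P),\qquad (P+1)\ln\frac{em}{P+1}\le2P\ln\frac{em}P.$$

For the lower bounds we use the following result from [3, 10]. If a class has VC-dimension $\Delta\ge2$, and if $\epsilon\le1/8$ and $\delta\le1/100$, then any algorithm that learns it to error $\epsilon$ with confidence $1-\delta$ needs
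$$m\ge\max\Big\{\frac{\Delta-1}{32\epsilon},\ \frac{1-\epsilon}\epsilon\ln\frac1\delta\Big\}.$$
With Lemma 5.4 this gives
$$\mathcal E\ge\mathcal E^*\ge c\min\Big\{1,\ \frac1m\Big(P\ln\frac{eN}P+\ln\frac1\delta\Big)\Big\}.\tag{10}$$
If $P\le N^{1-\eta}$, then $\ln P\le\eta^{-1}\ln(N/P)$, and (a) follows.

For (b), put $K=\min\{P,m/P\}$. If $P<N^{2/3}$, or $n<n_0$, or $K<4$, then $\ln K\le C\ln(eN/P)$ and (10) suffices. Otherwise, take the sets from Proposition 5.5 and keep
$$u=\min\big\{\lceil N^{1/180}\rceil,\ \lfloor\sqrt{m/P}\rfloor\big\}\ge2$$
points of each. Note that $\ln u\ge c\ln K$. Give each kept point probability $p=\ln u/(2m)$. The total is at most $Pu^2/(2m)\le1/2$, and we put the remaining probability at the origin. Let the target be the zero function.

The rest is an occupancy argument as in [15]. Let $Y$ be the number of kept points of a given set that are missing from $D$. Then $\mathbb EY=u(1-p)^m\ge ue^{-2pm}=1$. Since $1-2p\le(1-p)^2$,
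$$\mathbb EY^2\le\mathbb EY+(\mathbb EY)^2\le2(\mathbb EY)^2,$$
and so $\Pr(Y>0)\ge1/2$. By Markov's inequality, with probability at least $1/3$, at least $q/4$ of the sets contain a missing point. Choosing one missing point from each of them gives an extension with error at least $qp/4$. Thus $\mathcal E\ge cP\ln K/m$, which together with (10) proves (b). □

### 5.3. The leading constant

For the exact constant we use a different configuration, in which a few extra coordinates record a concave function of the number of ones. For $d=1$ this is essentially the lifting used by Castillo and Ferroni [5] to construct 0/1-polytopes with many facets.

**Proof of Theorem 5.2:** The upper bound follows from Theorem 3.1 and (3), since $N\ge n$ and $d\le\log_2(N+1)$.

For the lower bound, fix $0<\eta<1/2$ and let the target be zero. In each of two cases we shall specify a set $U\subset X$, a point $x^*\notin U$, and an integer $M\le N$ with $\ln M=(1-o(1))\ln N$. Each point of $U$ receives probability
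$$p=\frac{1-\eta}{1+\eta}\cdot\frac{\ln M}m\le2^{-n},$$
and $x^*$ receives the remainder.

Regard $D$ as the first $m$ terms of an infinite independent sequence. Consider an initial segment whose length is an independent Poisson variable of mean $(1+\eta)m$. It contains $D$ with probability $1-o(1)$. The points of $U$ are *absent* from this segment independently, each with probability $e^{-(1+\eta)mp}=M^{\eta-1}$.

We shall find, with probability $1-o(1)$, a member of $\mathcal P_P(n,d)$ whose positive points in $U\cup\{x^*\}$ are all absent points of $U$ and number at least $(1-\eta-o(1))P$. This gives an extension with error at least $(1-\eta-o(1))Pp$. As $\eta$ is arbitrary, the theorem follows.

*Case 1: $P<\ln n$.* Let $U$ consist of the points with exactly $\min\{d,\lfloor n/2\rfloor\}$ ones, let $M=|U|\ge N/d$, and let $x^*=0$. The number of absent points is binomial with mean $M^\eta$, which is at least $n^{\eta/2}$ for large $n$. So, with probability $1-o(1)$, we can choose $P$ absent points. The sum of the monomials given by their supports is positive at these points and zero on the rest of $U\cup\{x^*\}$.

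*Case 2: $P\ge\ln n$.* Put $q=\lfloor(1-\eta)P\rfloor$ and $\kappa=\lceil\log_2(P^2+1)\rceil$. For large $n$ we have $\kappa\le\eta P/2$. Since $dP\le n$, it follows that
$$q+\kappa\le P,\qquad n-\kappa-qd\ge\eta n/2.$$
Let $M=\binom{\lceil\eta n/2\rceil}d$. Since $n/d\ge P\to\infty$, the bounds $M\ge(\eta n/(2d))^d$ and $N\le(en/d)^d$ give $\ln M=(1-o(1))\ln N$.

Let $z(x)$ be the integer whose binary digits are the last $\kappa$ coordinates of $x$. This is a linear function of those coordinates. For $1\le i\le q$, put
$$G(i)=q+(q-1)+\dots+(q-i+1)<2^\kappa.$$
For $A\subseteq[n-\kappa]$ with $|A|=id$, let $x(A)$ be the point whose first $n-\kappa$ coordinates are the indicator of $A$ and for which $z=G(i)$. Let $U$ consist of all these points, for $1\le i\le q$. Let $x^*$ have $z=1$ and its first $n-\kappa$ coordinates zero.

Choose disjoint $d$-subsets $S_1,\dots,S_q$ of $[n-\kappa]$ in turn, so that each $x(S_1\cup\dots\cup S_i)$ is absent. At each step there are at least $M$ candidate points, none of which has been examined before. The procedure therefore fails with probability at most
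$$q(1-M^{\eta-1})^M\le n\exp(-M^\eta)=o(1).$$
When it succeeds, put
$$f(x)=\frac12-z(x)+\sum_{j=1}^q(q+1-j)\,x_{S_j}.$$
This has at most $q+\kappa\le P$ non-constant monomials, and $f(x^*)<0$. A set $A$ of size $id$ contains at most $i$ of the $S_j$. So at $x(A)$ the sum is an integer no greater than $G(i)$, with equality exactly when $A=S_1\cup\dots\cup S_i$. Hence the positive points of $f$ in $U\cup\{x^*\}$ are precisely the $q$ absent points we chose. □
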